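# Computing (by) Inattention: Whether Learning Survives Small Updating Costs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian who must pay to update, and who forgets the signals he does not pay for, can end up nearly sure of a false model however small the cost is. We show that there is no general test for when this happens. From any computer program we build a finite, correctly specified learning problem with i.i.d. signals about the bias of a coin. For almost every prior and every small enough cost $c$, the agent's beliefs run the program on an input of order $\log(1/c)$, except with a prescribed small probability. If the program halts, he becomes nearly sure that a fair coin has bias .9. If not, he stays near the truth forever.

Hence no algorithm separates the environments in which learning survives small costs from those in which it collapses. Moreover, along a fixed sequence of costs tending to zero, mislearning in a single environment can follow any recursively enumerable pattern, up to finitely many exceptions. The results cover myopic agents, and forward-looking agents whose discount factor is below any prescribed bound less than 1. The environments are specially built, and we make no claim about generic ones.

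## 1 Introduction

A theory of biased learning usually comes with a way to tell where beliefs will go. A misspecified Bayesian concentrates on the models closest to the truth in Kullback–Leibler divergence (Berk (1966)). When the data depend on beliefs, comparisons of expected likelihood terms often determine which limits are stable (Bohren and Hauser (2021), Frick et al. (2023)).

Kominers, Mu, and Peysakhovich (2019), henceforth KMP, study a different friction. Their agent sees each signal for free, but must pay a cost $c$ to incorporate it into his beliefs. KMP show by example that beliefs may cycle (their Proposition 4). They also show that learning is discontinuous at $c=0$: in one fixed environment, every small positive cost leads the agent to the wrong model (their Proposition 5). The natural improvement would replace these examples with a characterization of the environments in which learning survives a small cost.

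We prove that no computable characterization exists. This holds even if the test is only asked about environments where the answer is clear-cut, in the sense that for almost every prior and all small costs the agent either learns with probability at least .99 or mislearns with probability at least .99.

We also show that the small-cost limit need not exist. In a single environment, lowering the cost can switch the agent between learning and mislearning infinitely often, and the switches can encode the halting problem.

Both results come from one construction, in which the agent's choices of what to ignore carry out a computation. The main difficulty is that the environment is fixed before the cost and the prior. When $c$ is small, the agent first accepts every signal for a long time, which randomizes any configuration stored in his prior. The computer must therefore assemble itself afterwards, at a scale that the environment does not know. We use the agent's own attention threshold to do this. He stops paying for evidence against an unlikely model at a precise level of belief, and we can choose that level separately for each model.

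### 1.1 Related Literature

The closest work is KMP, from which we take the model and two devices. The first is that strong rare evidence can defeat weak frequent evidence; a version of this drives the last stage of our construction. The second is that a patient agent acts almost myopically when informative signals are rare. Wilson (2014) and Compte (2023) study the neglect of weak evidence under limited memory, and Compte shows that it favors theories whose confirming evidence is strong.

Other papers show that particular Bayesian problems are computationally hard. Examples include acting optimally on a signal (Liu (2026)) and finding a Berk–Nash equilibrium (Li and Oikonomou (2024)). Our myopic agent faces an easy problem in each period. What cannot be computed is the analyst's long-run prediction.

Our techniques have several precedents. Gamarnik (2002) uses counter machines to show that stability of constrained random walks is undecidable. Soloveichik et al. (2008) simulate such machines with small error probability by separating reaction rates, much as we separate signal frequencies. Andrade et al. (2022) show that replicator dynamics are Turing complete. Following Brenig and Goriely (1989), they assign one coordinate to each monomial of a polynomial, as we do. Their simulation starts from a point that encodes the machine, whereas ours must start from almost any prior. To our knowledge, no undecidability result has been published for costly updating.

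## 2 Baseline Setup

We use the model of KMP with two outcomes, $\Omega=\{0,1\}$. A model of the world $\theta$ is the probability of outcome 1. An **environment** consists of a finite set $\Theta\subset(0,1)$, a true model $\theta^*\in\Theta$, a finite signal set $S$, and signal distributions $\lambda(\theta)$. We require all these numbers to be rational, every $\lambda(\theta)$ to have full support, and different models to have different signal distributions. A costless Bayesian with a full-support prior therefore learns $\theta^*$.

In each period the agent holds a belief $p$ and sees an independent draw $s$ from $\lambda(\theta^*)$. Signals are his only source of information. He either **accepts** $s$, paying $c>0$ and replacing $p$ with the posterior $p_s$, or **rejects** it and keeps $p$. He then allocates one unit across outcomes with log utility. The share he puts on outcome 1 is his **forecast** $x(p)=\sum_\theta p(\theta)\theta$, evaluated at the belief he has kept. The one-period value of accepting is
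$$D_s=D\big(x(p_s)\,\|\,x(p)\big),$$
where $D$ is the Kullback–Leibler divergence between Bernoulli distributions. The discount factor is $\delta\in[0,1)$.

**Definition 1.** *A policy gives an acceptance probability for each signal and each belief obtainable from the prior by finitely many updates. It is an **equilibrium** if, at each $(p,s)$, it uses only choices that maximize expected discounted payoff under $p_s$, given that later selves follow the policy.*

For $\delta=0$ this is the rule in KMP's Proposition 1, with ties broken arbitrarily: accept if $D_s>c$ and reject if $D_s<c$. For $\delta>0$ it is our formalization of their sophisticated agent, who looks ahead but draws no inference about signals he has forgotten. Equilibria exist by the Kakutani–Fan–Glicksberg theorem, since there are countably many pairs $(p,s)$ and payoffs are continuous in the product topology.

**Definition 2.** *The agent **learns** if $p_t(\theta^*)\ge 1-c^{1/3}$ for all large $t$. He **mislearns** if he updates only finitely often and his final belief puts probability at least $1-c^{1/3}$ on one false model.*

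The exponent $1/3$ only absorbs constants. The errors in our proofs are $O(\sqrt c)$.

A **counter machine** has finitely many nonnegative integer counters and finitely many instructions. One instruction is *halt*. Each of the others has one of two forms:

- *Increment:* add one to a given counter and go to a given instruction.
- *Test:* if a given counter is zero, go to one instruction; otherwise subtract one from it and go to another.

On input $n$, the first counter starts at $n$ and the others start at zero. We use two classical facts (Minsky (1967)). Every recursively enumerable set is the set of inputs on which some counter machine halts. No algorithm decides whether a given counter machine halts on input 0.

## 3 Learning under Small Costs

**Proposition 1.** *From a counter machine $M$ and rationals $\epsilon\in(0,1)$ and $\bar\delta\in[0,1)$, one can compute an environment with $\theta^*=1/2$ that has the following property. For Lebesgue-almost every prior there is $c_0>0$ such that, for every $c<c_0$, every $\delta\le\bar\delta$, and every equilibrium:*

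*(a) If $M$ halts on every input in $[\log_2(1/c),\,2\log_2(1/c)]$, then with probability at least $1-\epsilon$ the agent mislearns, and the model he settles on is $9/10$.*

*(b) If $M$ halts on no input in that interval, then with probability at least $1-\epsilon$ the agent learns, although his beliefs keep fluctuating and do not converge.*

We prove Proposition 1 in Section 4.

### 3.1 Discussion

The environment depends on neither the cost nor the prior. The biases of the auxiliary models also matter little: the same signal distributions work for any distinct biases with the prescribed signs and in the prescribed range.

The result has three limits. First, the likelihood ratios satisfy exact identities, and we do not show that they can be perturbed. Second, our probabilities are $1-\epsilon$, whereas KMP's examples hold with probability 1. Third, we use many models and only two outcomes, so that evidence about different models can cancel in the forecast. This is the case that KMP single out as favorable to screening signals before updating.

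### 3.2 Example 1: No Test for Robustness

Call an environment *robust* if, for almost every prior and all small enough $c$, a myopic agent learns with probability at least .99. Call it *fragile* if the same holds with "mislearns" in place of "learns."

**Proposition 2.** *No algorithm answers "robust" on every robust environment and "fragile" on every fragile one.*

*Proof.* Given a machine $M_0$, let $M$ erase its input and then run $M_0$ on input 0. Apply Proposition 1 with $\epsilon=.01$. The resulting environment is fragile if $M_0$ halts and robust otherwise. So the algorithm would solve the halting problem. □

The same proof applies at any fixed discount factor. It also shows that one cannot decide between convergence and perpetual fluctuation of beliefs.

### 3.3 Example 2: Arbitrary Dependence on the Cost

Let $c_k=2^{-4^k}$.

**Proposition 3.** *Fix a recursively enumerable set $A\subseteq\mathbb N$, $\epsilon>0$, and $\bar\delta<1$. There is one environment with the following property, for almost every prior, all large $k$, all $\delta\le\bar\delta$, and every equilibrium. At cost $c_k$, with probability at least $1-\epsilon$, the agent mislearns if $k\in A$ and learns if $k\notin A$.*

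*Proof.* Let $M$ halt on $n\geq1$ exactly when $\lfloor\log_4 n\rfloor\in A$. Every $n\in[4^k,2\cdot4^k]$ has $\lfloor\log_4n\rfloor=k$, so Proposition 1 applies. □

If $A$ is the set of even numbers, the agent alternates between near certainty of the truth and near certainty of a falsehood as the cost falls. If $A$ is the halting set, then even in this one environment no algorithm predicts his behavior from his cost.

## 4 Belief Dynamics

We first build an environment for agents with a small discount factor. Patience is added at the end of the section. The four lemmata are proved in the appendix.

### 4.1 Weights

The truth is $\theta^*=1/2$. We call the other models **rivals**. Rival $j$ has a bias $\theta_j$ with $.3\le|\theta_j-\frac12|\le.4$, a sign $\sigma_j=\operatorname{sign}(\theta_j-\frac12)$, and likelihood ratios $\ell_j(s)=\lambda(\theta_j)[s]/\lambda(\theta^*)[s]$. Put $\tau=\sqrt{c/2}$ and define the **weight** of $j$ by
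$$w_j=\frac{|\theta_j-\frac12|}{\tau}\cdot\frac{p(j)}{p(\theta^*)} .$$
Accepting $s$ multiplies $w_j$ by $\ell_j(s)$. The **net** and **gross effects** of $s$ are
$$N_s=\sum_j\sigma_jw_j(\ell_j(s)-1),\qquad G_s=\sum_jw_j|\ell_j(s)-1| .$$
Near the truth, the forecast moves by about $\tau N_s$. The agent thus accepts roughly when $|N_s|>1$, a rule in which $c$ no longer appears.

**Lemma 1.** *Suppose the biases are as above and $\lambda(\theta)[s]\le\Lambda\,\lambda(\theta')[s]$ for all $\theta,\theta',s$. From $\Lambda$, $K\ge1$, and $\kappa\in(0,1)$ one can compute $\zeta\in(0,1)$ such that the following holds in every equilibrium with $\delta,c\le\zeta$.*

*(i) At any belief, $s$ is accepted if $|x(p_s)-x(p)|\ge2\tau$. It is rejected if $\|p_s-p\|_1\le\tau$, or if $G_s\le1/8$.*

*(ii) Suppose $p(\theta^*)\ge1-\zeta$ and $G_s\le K\max\{1,|N_s|\}$. Then $s$ is accepted if $|N_s|\ge1+\kappa$ and rejected if $|N_s|\le1-\kappa$.*

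### 4.2 The Program

We next encode $M$ so that correct steps move the forecast enough to be accepted and incorrect steps do not.

Give each increment instruction one *branch*. Give each test two, a zero branch and a nonzero branch. Add a new initial instruction, *read*, at which all counters start at zero. Its *pump* branch increments the first counter and returns to read. Its *exit* branch leads to the first instruction of $M$.

Form a directed graph whose nodes are the instructions and the branches. An edge runs from each instruction to each of its branches and leaves the counters unchanged. An edge runs from each branch to the next instruction and applies that branch's counter change. Assign each node a *level*, where $n_i$ denotes the counter being tested:

| Node | Level |
|---|---|
| increment or test instruction | $-.6$ |
| halt | $-.9$ |
| read | $-.3$ |
| increment branch, exit branch | $.6$ |
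| pump branch | $.9$ |
| zero branch | $-.6+1.2\cdot100^{-n_i}$ |
| nonzero branch | $.6-1.2\cdot100^{-n_i}$ |

Number the nodes $1,2,\dots$ and place node $g$ at position $y=5^g$. The edge $g\to g'$ adds $5^{g'}-5^g$ to the position. If it is applied at a node $a\ne g$, it produces the *stray* position $5^a+5^{g'}-5^g$. Give that position the level of $a$ if $a$ is an instruction, and level $.6$ if $a$ is a branch.

This assignment is consistent, because base-5 expansions with digits in $\{-2,\dots,2\}$ are unique. A stray position has a digit $-1$, so it is not the position of a node. It determines $g$ and the unordered pair $\{a,g'\}$. It therefore determines $a$, unless $a$ and $g'$ are distinct successors of $g$. In that case both are branches, and either reading gives level $.6$.

By Lagrange interpolation there are rational polynomials $P_0,P_1,\dots$ such that
$$F(y,\mathbf n)=P_0(2^y)+\sum_iP_i(2^y)\,100^{-n_i}$$
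equals the assigned level at every node position and stray position, for all counter values $\mathbf n$. Expand $F$ into monomials:
$$F(y,\mathbf n)=\sum_{j\in\mathcal M}\sigma_jA_j(y,\mathbf n),\qquad A_j>0,\quad\sigma_j=\pm1 .$$
Both signs occur, since $F$ takes both signs. Splitting a monomial into halves if necessary, we take $|\mathcal M|$ to be even. Each edge multiplies each $A_j$ by a fixed rational number, its *edge factor*. Let $A^*\ge1$ bound $\sum_jA_j$ over all node and stray positions and all counter values $n_i\ge-1$.

Finally, choose rationals $h_j>0$ such that
$$\left|\frac{h_j^3}{A_j(\text{start})}-1\right|\le\frac1{1000A^*},\qquad\sum_{j\in\mathcal M}\sigma_jh_j\ne0,\qquad\sum_{j\in\mathcal M}\sigma_jh_j^2\ne0. \tag{1}$$

### 4.3 The Information Structure

There is one rival of sign $\sigma_j$ for each $j\in\mathcal M$, and there are three more:

- The *decoy* $b$ has bias $9/10$. It is the model the agent adopts if $M$ halts.
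- The *fuse* $f$ has sign $-1$. It keeps the assembly going until the other weights are in place.
- The *ruler* $r$ has sign $-1$. It records $\log(1/c)$.

Apart from the decoy's, the biases are any distinct rationals with the right signs and in the range of Section 4.1. Let $I=\mathcal M\cup\{b\}$, and split $I$ by sign into $I_+$ and $I_-$. For a large integer $R\ge400$, set
$$H=R^3,\qquad\kappa=1/R,\qquad h_b=R^{-3}.$$

Under $\theta^*$, signal probabilities are proportional to the frequencies below. Likelihood ratios that are not listed equal 1.

| Signal | Frequency | Likelihood ratios |
|---|---|---|
| trim$_j$, $j\in I$ | $1$ | $\ell_j=1-1/H$ |
| balance$_j$, $j\in I$ | $8$ | $\ell_j$ is set by (2) |
| lift$_j$, $j\in I_+$ | $u/(16\lvert I_+\rvert)$ | $\ell_j=1+\eta,\ \ell_f=1/2,\ \ell_r=1/4$ |
| lift$_j$, $j\in I_-$ | $15u/(16\lvert I_-\rvert)$ | $\ell_j=1+\eta,\ \ell_f=31/30,\ \ell_r=21/20$ |
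| boot | $v$ | $\ell_j=h_j/R$ for $j\in I$ |
| step$_e$, for each edge $e$ | $v^2$ | $\ell_j$ is the edge factor, for $j\in\mathcal M$ |
| fire | $v^2$ | $\ell_j=1/R$ for $j\in\mathcal M$, and $\ell_b=.3R^9$ |

In addition, the step from read to pump has $\ell_r=2-1/R$, and the step from read to exit has $\ell_r=1/R$.

These ratios define probability distributions provided that
$$\sum_s\text{frequency}(s)\,(\ell_j(s)-1)=0\quad\text{for every rival }j. \tag{2}$$
For $f$ and $r$, equation (2) holds by direct calculation. For $j\in I$, it determines the ratio of balance$_j$. That ratio tends to $1+\frac1{8H}$ as $u,v\to0$, and we require it to lie in $(1,1+\frac1{4H})$. Trims and lifts together distinguish all the models.

We call boot, fire, and the steps **program signals**. For every other signal, the terms of $N_s$ have a common sign, so that $G_s=|N_s|$.

The parameters are chosen in the following order.

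1. $R$ is large, depending only on the data of Section 4.2.
2. $\Lambda\ge8$ bounds $\lambda(\theta)[s]/\lambda(\theta')[s]$ for program signals, and hence for all signals. We put $K=\Lambda(2H|I|+1)$ and take $\zeta$ from Lemma 1.
3. The integer $d$ satisfies $5(.998)^d\le\epsilon/20$.
4. The rational $\eta>0$ satisfies $2H\eta\le\kappa$ and $(1+\eta)^{d+4}\le1+\kappa$.
5. The rational $u>0$ is small, and then the rational $v>0$ is small.

Each requirement that the appendix places on $R$, $u$, and $v$ comes from an explicit bound that does not involve running $M$. The environment is therefore computable.

### 4.4 Assembly, Computation, and Collapse

Call a full-support prior **regular** if $x(p_s)\ne x(p)$ for every signal $s$ in the table and every belief $p$ obtainable from the prior. Each failure of this condition is a polynomial equation in the prior. The polynomial is not identically zero, as one sees from a prior supported on two models that $s$ distinguishes. So almost every prior is regular.

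In the next three lemmata, the prior is regular, $\delta\le\zeta$, and the equilibrium is arbitrary. The cost is below a bound that depends only on the environment and the prior.

First the machine assembles itself. The agent accepts trim$_j$ until $w_j$ falls to about $H$. While the fuse is heavy he also accepts every lift, which pushes $w_j$ back toward $H$ from below. The fuse decays slowly, so all the weights in $I$ are in place before it runs out.

**Lemma 2.** *With probability at least $1-\epsilon/2$, there is a period in which*
$$|w_j/H-1|\le3\kappa\ \text{ for all }j\in I,\qquad w_f<3,\qquad\tau^{2.4}\le w_r\le\tau^{2.1}. \tag{3}$$

Three boots then move the weights in $\mathcal M$ to the starting configuration. The pump loop counts how often the ruler must be nearly doubled before it becomes noticeable, and $M$ runs on that count.

**Lemma 3.** *Suppose (3) holds and the next three program signals are boots. Then almost surely there is an integer $n\in[1.04\log_2(1/c),\,1.3\log_2(1/c)]$ for which one of the following holds.*

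*(a) $M$ does not halt on $n$, the agent updates infinitely often, and all weights stay at most $2H$.*

*(b) $M$ halts on $n$, and the agent reaches a belief with $w_b\ge.2$, $w_f<3$, $w_r\le1/R$, and $\sum_{j\in\mathcal M}w_j\le2A^*/R$.*

In case (b) the machine is switched off and the decoy is switched on. The agent can no longer dismiss the decoy, but he can become trapped near it.

**Lemma 4.** *From a belief as in Lemma 3(b), almost surely the agent updates finitely often and ends with $p(b)\ge1-\tau$.*

*Proof of Proposition 1.* Each program signal is a boot with probability $1-O(v)$. Choose $v$ so that three consecutive program signals are all boots with probability at least $1-\epsilon/2$. Apply Lemma 3 at the first period in which (3) holds, and then Lemma 4.

In case (b) of Lemma 3, the agent mislearns. In case (a), bounded weights give $1-p_t(\theta^*)=O(\tau)$, so he learns. His beliefs do not converge, because each of his infinitely many updates moves them by more than $\tau$ (Lemma 1(i)). This proves the result for $\delta\le\zeta$.

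To cover all $\delta\le\bar\delta$, take a rational $\rho\in(0,\zeta(1-\bar\delta)]$. Add a blank signal with probability $1-\rho$ under every model, and multiply the other signal probabilities by $\rho$. The blank is never accepted, since accepting it costs $c$ and changes nothing.

The wait between informative signals is geometric and independent of the model. Summing payoffs over each wait, we see that an equilibrium of the new environment is an equilibrium of the old one with discount factor and cost
$$\tilde\delta=\frac{\delta\rho}{1-\delta+\delta\rho}\le\zeta,\qquad\tilde c=c\,(1-\delta+\delta\rho)\in[(1-\bar\delta)c,\;c].$$
For small $c$, the interval $[1.04\log_2(1/\tilde c),1.3\log_2(1/\tilde c)]$ lies inside $[\log_2(1/c),2\log_2(1/c)]$. The result follows. □

## 5 Conclusion

Without an updating cost, the agent learns the truth in every environment we have considered. With an arbitrarily small cost, his long-run belief can depend on whether an arbitrary program halts. KMP's examples of mislearning and cycling therefore cannot be extended to a computable classification of all finite environments, and lowering the cost need not lead toward any limiting behavior.

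A classification must restrict the environment. Our construction does not rule one out for generic likelihoods, for a small number of models, or for problems in which the outcome reveals the model.

## A Proofs Omitted from the Main Text

### Proof of Lemma 1

All forecasts lie in $[.1,.9]$. On this interval, Pinsker's inequality and the $\chi^2$ bound give
$$2(x'-x)^2\le D(x'\|x)\le12(x'-x)^2. \tag{4}$$

Let $X_t^p$ be the forecast of a costless Bayesian who starts from $p$ and sees $t$ further signals. Let $x_t^p$ be the forecast of our agent who starts from $p$, and let $J_t^p$ indicate that he updates at $t$. If the correct belief is $\bar p$ and he keeps $p$, his future loss relative to the costless Bayesian is
$$L(\bar p,p)=\mathbb E_{\bar p}\sum_{t\ge1}\delta^t\big[D(X_t^{\bar p}\|x_t^p)+cJ_t^p\big].$$
Accepting $s$ thus loses $c+L(p_s,p_s)$, and rejecting it loses $D_s+L(p_s,p)$.

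In equilibrium, $L(p,p)$ is $\delta$ times the expected minimum of these two losses. Hence $L(p,p)\le\delta(c+\sup_{p'}L(p',p'))$. Since $L$ is bounded, $L(p,p)\le\delta c/(1-\delta)$. Since $L\ge0$, it follows that
$$s\text{ is accepted if }D_s>c/(1-\delta). \tag{5}$$

Now take $\bar p=p_s$, so that $\bar p\le\Lambda p$. If $\pi(\theta)$ is the likelihood of the next $t$ signals, then
$$|X_t^{\bar p}-X_t^p|=\frac{\big|\sum_\theta(\bar p(\theta)-p(\theta))\,\pi(\theta)\,(\theta-X_t^p)\big|}{\sum_\theta\bar p(\theta)\pi(\theta)}\le\Lambda^t\|\bar p-p\|_1 .$$
By (4),
$$D(X_t^{\bar p}\|x_t^p)\le24(X_t^{\bar p}-X_t^p)^2+12D(X_t^p\|x_t^p).$$
When $\delta\Lambda^2\le1/2$, summing gives $L(\bar p,p)\le48\delta\Lambda^2\|\bar p-p\|_1^2+12\Lambda L(p,p)$. Therefore
$$s\text{ is rejected if }D_s+48\delta\Lambda^2\big(c+\|p_s-p\|_1^2\big)<c. \tag{6}$$

Write $\bar\ell=1+\sum_jp(j)(\ell_j(s)-1)$. Bayes' rule and the bound $p(j)\le\frac{10}3\tau w_j$ give
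$$x(p_s)-x(p)=\frac1{\bar\ell}\sum_jp(j)(\ell_j(s)-1)(\theta_j-x(p)),\qquad\|p_s-p\|_1\le\frac{20\,\tau G_s}{3\bar\ell}. \tag{7}$$

*Part (i).* Recall that $c=2\tau^2$. A forecast change of at least $2\tau$ gives $D_s\ge4c$, so (5) applies. If $\|p_s-p\|_1\le\tau$, the forecast changes by at most $.4\tau$. Then $D_s\le.96c$, and (6) applies for small $\delta$. If $G_s\le1/8$, then $\bar\ell\ge1-5\tau/12$, and (7) gives $\|p_s-p\|_1\le\tau$ for small $c$.

*Part (ii).* Suppose $p(\theta^*)\ge1-\zeta$. Then $\bar\ell=1+O(\Lambda\zeta)$ and both forecasts are $\frac12+O(\Lambda\zeta)$, with absolute constants. By (7),
$$D_s=c\,\big(N_s+O(\Lambda\zeta)G_s\big)^2\,(1+O(\Lambda\zeta)),\qquad\|p_s-p\|_1\le8\tau G_s .$$
If $|N_s|\ge1+\kappa$, then $G_s\le K|N_s|$, and (5) applies for small $\zeta$. If $|N_s|\le1-\kappa$, then $G_s\le K$, and (6) applies for small $\zeta$. □

### Proof of Lemma 2

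We exclude fewer than ten events, each with probability at most $\epsilon/20$.

Call trims and balances *common*, and all other signals *rare*. A *round* is a possibly empty run of common signals followed by one rare signal. Let $q$ be the probability that a rare signal is a program signal. For fixed $u$, $q\to0$ as $v\to0$, and we keep $q\le1/2$.

For $j\in I\cup\{r\}$, put $Y_j(s)=\log\Lambda$ if $s$ is a program signal and $Y_j(s)=\log\ell_j(s)$ otherwise. Put $Y_f(s)=\log\ell_f(s)$ for all $s$. Write $Y_j(t',t]$ for the sum over the signals seen in periods $t'+1,\dots,t$, whether or not they are accepted.

While $p(\theta^*)\ge1-\zeta$, Lemma 1(ii) gives four facts, in which $j\in I$.

- **(F1)** If $w_j>(1+\kappa)H$, then trim$_j$ is accepted. Hence any signal $s$ changes $\log w_j$ by at most $Y_j(s)$.
- **(F2)** If $w_j\le2H$, then balance$_j$ is rejected. Hence no common signal raises $w_j$.
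- **(F3)** Trim$_j$ is accepted only if $w_j>(1-\kappa)H$, and it then leaves $w_j>(1-\kappa)^2H$.
- **(F4)** If $w_f>60$, every lift is accepted.

For $j\in I$, the mean of $\ell_j$ over common signals tends to 1 as $u,v\to0$. By strict concavity, the mean of $e^{Y_j/2}$ over common signals tends to a number below 1. Rounds become long as $u,v\to0$, so
$$\varphi:=\max_{j\in I}\ \mathbb E\exp\Big(\tfrac12\sum_{s\text{ in a round}}Y_j(s)\Big)\longrightarrow0 .$$
For $f$ and $r$, common signals have $Y_j=0$, and the mean of $e^{Y_j/2}$ over lifts is below 1. For $f$ it is below $.998$. So for small $u$ and then small $v$, we have $\mathbb E\,e^{Y_j(s)/2}\le1$ for every rival. Ville's inequality then gives, for all $t'$ and $B>0$,
$$\Pr\Big(\sup_{t\geq t'}e^{Y_j(t',t]}\ge B\ \Big|\ \text{history through }t'\Big)\le B^{-1/2}. \tag{8}$$

**Step 1: Staying near the truth.** Fix a period $T$. By regularity and Lemma 1(i), the first $T$ signals are all accepted when $c$ is small. So $\tau w_j(T)$ does not depend on $c$. By Bayesian consistency, it tends to 0 almost surely as $T\to\infty$.

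Cut the signals after $T$ into rounds, which are i.i.d. Let $Z_m$ be $\log w_f(T)$ plus the sum of $Y_f$ over the first $m$ rounds. Let $m^*$ be the first $m$ with $Z_m\le\log60$, and let $T^*$ be the last period of round $m^*$. The walk $Z$ has negative drift and steps no smaller than $-\log2$. Hence $m^*\to\infty$ as $c\to0$, and $\mathbb E[T^*-T]=O(\log(1/\tau))$.

Suppose $t\le T^*$ and $p(\theta^*)\ge1-\zeta$ in periods $T,\dots,t-1$. By (F4) and induction, all lifts through period $t$ are accepted. For every rival $j$ we then have
$$\tau w_j(t)\le\max\Big\{\tau w_j(T)\,e^{Y_j(T,t]},\ \ 2H\tau\max_{T\le t'\le t}e^{Y_j(t',t]}\Big\}. \tag{9}$$
For $f$ and $r$ the first term suffices. For $j\in I$, apply (F1) after the last period with $w_j\le(1+\kappa)H$, or after $T$ if there is none.

We have $p(\theta^*)\ge1-\zeta$ whenever every $\tau w_j$ is at most $\zeta/(4|\Theta|)$. By (8), we can fix $T$ so that the first term in (9) ever exceeds this level, for some $j$, with probability at most $\epsilon/20$. By (8) and a union bound over $t'<T^*$, the second term does so with probability $O(\sqrt\tau\log(1/\tau))$, which vanishes with $c$.

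Outside these events, induction shows that (F1)–(F4) apply through $T^*$, and that $w_f(T^*)\le60$.

**Step 2: Looking back from $T^*$.** Let $B_m$ be any event concerning the signals in $m$ consecutive rounds. We claim that, for an absolute constant $C_0$,
$$\Pr(m^*\ge m\text{ and the last }m\text{ rounds through }m^*\text{ satisfy }B_m)\le C_0\,m\Pr(B_m). \tag{10}$$

If $m^*=i+m$, then $Z_i\in(\log60,\ \log60+m\log2]$. The rounds after $i$ are independent of $Z_i$. So the left side of (10) is at most $\Pr(B_m)$ times the expected number of visits of $Z$ to this interval.

Each step of $Z$ multiplies $e^{Z/2}$ by a factor with mean at most $.999$. The probability of a visit $i$ rounds after the first visit is therefore at most $\min\{1,2^{m/2}(.999)^i\}$. Summing over $i$ proves (10).

**Step 3: No weight in $I$ is too high.** Suppose that $w_j(T^*-1)>(1+\kappa)H$. We show that, for some $m\ge1$, the sum of $Y_j$ over the last $m$ rounds is at least $-m\log\Lambda$. The signal in period $T^*$ is a lift, so it has $Y_j\ge0$.

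If $w_j\le(1+\kappa)H$ at some time in $[T,T^*-1]$, consider its last upward crossing of that level before $T^*$. By (F2), the crossing is caused by a rare signal, and it overshoots by a factor of at most $\Lambda$. It is followed by $m\ge1$ full rounds. By (F1), the sum of $Y_j$ over these rounds is at least $-\log\Lambda$.

Otherwise (F1) applies throughout. The ratio $w_j(T)/w_f(T)$ does not depend on $c$, so for small $c$,
$$Y_j(T,T^*]\ge\log\frac H{w_j(T)}\ge-m^*\log2-O(1)\ge-m^*\log\Lambda .$$

By Markov's inequality and (10), the supposition has probability at most $C_0\sum_{m\ge1}m(\sqrt\Lambda\,\varphi)^m$. We make this small by choosing $u$ small. Outside these events, $w_j(T^*)\le(1+\kappa)(1+\eta)H$ for all $j\in I$.

**Step 4: No weight in $I$ is too low.** Suppose that $w_j(T^*)<(1-\kappa)^2H$. For small $c$, $w_j(T)$ is above this level, so there is a last downward crossing. By (F3), it is caused by a program signal, and no trim$_j$ is accepted after it. All lifts are accepted. So in the last $m$ rounds, counting from the round of the crossing,
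$$\#\{\text{lift}_j\}<K'\cdot\#\{\text{program signals}\},\qquad K'=\frac{\log\Lambda}{\log(1+\eta)} .$$

For $m$ given rounds this event has probability at most $mq$, since it requires a program signal. Let $q_j\ge1/(32|I|)$ be the probability that a rare signal is lift$_j$. Markov's inequality, applied to $2^{K'\#\{\text{program}\}-\#\{\text{lift}_j\}}$, also bounds the probability by $(1-q_j/2+q2^{K'})^m$. For small $v$ this is at most $(1-q_j/4)^m$.

By (10), the supposition has probability at most
$$C_0\sum_{m\ge1}m\min\{mq,\ (1-q_j/4)^m\},$$
which tends to 0 with $v$.

**Step 5: The ruler.** On average, a lift lowers $\log w_f$ and $\log w_r$ by
$$k_f=\tfrac1{16}\log2-\tfrac{15}{16}\log\tfrac{31}{30}\approx.01258,\qquad k_r=\tfrac1{16}\log4-\tfrac{15}{16}\log\tfrac{21}{20}\approx.04090 .$$
Both log weights equal $\log(1/\tau)+O(1)$ at $T$. Program signals do not affect $w_f$, and each changes $\log w_r$ by at most $\log\Lambda$ in absolute value. By the strong law of large numbers, with probability tending to 1 as $c\to0$,
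$$\left|\frac{\log w_r(T^*)}{\log(1/\tau)}-\Big(1-\frac{k_r}{k_f}\Big)\right|\le\frac{q\log\Lambda}{(1-q)k_f}+.01 .$$
Since $k_r/k_f\approx3.251$, for small $v$ we obtain $\tau^{2.3}\le w_r(T^*)\le\tau^{2.2}$.

**Step 6: The end of the fuse.** The next $d$ rounds contain a program signal with probability at most $dq$. Suppose they contain none. By (F2), (F3), and the choice of $\eta$, each $w_j$ with $j\in I$ stays in $[(1-\kappa)^2H,(1+\kappa)^2H]$. The weights $w_f$ and $w_r$ change by bounded factors, so the belief stays near the truth.

While $w_f\ge3$, every lift that lowers $w_f$ is accepted. So if $w_f$ never falls below 3, the product of the $d$ ratios $\ell_f$ is at least $1/20$. By Markov's inequality this has probability at most $\sqrt{20}\,(.998)^d\le\epsilon/20$. Otherwise (3) holds at some point in these rounds. □

### Proof of Lemma 3

Here and in the next proof, constants in $O(1/R)$ depend only on the data of Section 4.2. We show along the way that
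$$w_j\le2H\ \ (j\in I),\qquad w_f<3,\qquad w_r\le.45$$
remain true. For small $c$, these bounds and the choice of $K$ make Lemma 1(ii) applicable to every signal.

**Non-program signals.** Balances are rejected. Lifts with $j\in I_-$ have $G_s\le.1+.0225+\kappa\le1/8$, so they are rejected too. Each accepted lift with $j\in I_+$ halves $w_f$. After four of them, such lifts have $G_s<1/2$ and are rejected.

Trims keep $w_j\ge(1-3\kappa)H$ until the first boot. Afterwards they are rejected, because the formulas below give $w_j\le H/2$.

In total, non-program signals change each $w_j$ with $j\in I$ by a factor $1+O(1/R)$. They change $w_r$ by a factor in $[4^{-4},1]$.

**Booting.** After $i\le3$ accepted boots, $w_j=R^{3-i}h_j^i\,(1+O(1/R))$ for $j\in I$. Hence
$$N_{\text{boot}}=-R^{3-i}\Big(\sum_{j\in I}\sigma_jh_j^i+O(1/R)\Big).$$
For $i=0$ the sum is an odd integer. For $i=1,2$ it tends to a nonzero limit as $R\to\infty$, by (1). So for large $R$ all three boots are accepted.

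**Running.** After the third boot, $w_b=R^{-9}(1+O(1/R))$ and
$$w_j=\xi_jA_j(y,\mathbf n)\quad\text{with}\quad|\xi_j-1|\le\frac1{500A^*}\qquad(j\in\mathcal M), \tag{11}$$
where $(y,\mathbf n)$ is the starting configuration. An accepted step preserves (11) and moves $(y,\mathbf n)$ according to its edge.

Call a configuration *legal* if $y$ is the position of a node, the counters are nonnegative, and, at a branch of a test, that branch's condition holds. At a legal configuration, for large $R$ and up to an error of $.01$,
$$N_{\text{boot}}=-F,\qquad N_{\text{fire}}=.3-F,\qquad N_{\text{step}_e}=\Delta_eF ,$$
where $\Delta_eF$ is the change in $F$ caused by applying $e$. The two steps out of read have an additional ruler term. With $z=(1-1/R)w_r$, it is $-z$ for the step to pump and $+z$ for the step to exit.

The table of levels now determines what the agent does.

- At legal configurations, $F\in\{-.9,-.6,-.3,.9\}\cup[.588,.6]$. So boot is always rejected, and fire is accepted exactly at halt.
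- A step whose edge does not start at the current node has $|\Delta_eF|\le.3$. Even with the ruler term, $|N_s|\le.76$, so it is rejected.
- At an increment or test instruction, the step to the correct branch has $\Delta_eF\ge1.188$ and is accepted. The step to an incorrect branch has $|\Delta_eF|\le.012$ and is rejected.
- At a branch, the outgoing step has $\Delta_eF\le-1.188$ and is accepted.
- At read, the two outgoing steps have net effects within $.01$ of $1.2-z$ and $.9+z$. At least one is $1.04$ or more, and that step is accepted whenever it is seen. The pump step can be accepted only if $w_r<.22$, which preserves $w_r\le.45$. The exit step can be accepted only if $w_r>.08$.

Thus the configuration stays legal. Every signal occurs infinitely often almost surely, so the run keeps advancing until it reaches halt, if it ever does.

Each pump multiplies $w_r$ by $2-1/R$. So the loop ends, and it does so with $w_r\in[.08,.45]$ just before the exit. By (3), the number $n$ of pumps satisfies
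$$2.1\log_2(1/\tau)-O(1)\le n\log_2(2-1/R)\le2.4\log_2(1/\tau)+O(1).$$
For small $c$, this puts $n$ in the stated interval. The exit step leaves $w_r\le1/R$, and the configuration then follows the run of $M$ on $n$.

If that run is infinite, we are in case (a). Otherwise fire is eventually accepted. It gives $w_b=.3+O(1/R)$ and divides the weights in $\mathcal M$, which sum to at most $2A^*$, by $R$. This is case (b). □

### Proof of Lemma 4

Beliefs now leave the neighborhood of the truth, so we use only Lemma 1(i).

**The other rivals stay inactive.** The signals that affect $w_b$ are fire, boot, trim$_b$, balance$_b$, and lift$_b$. For large $R$, none of them raises another weight.

Steps, and the trims and balances of models in $\mathcal M$, have $G_s=O(1/R)$. Lifts with $j\in I_-$ have $G_s\le.1+O(1/R)$. All of these are rejected. The remaining lifts have $G_s\le w_f/2+O(1/R)$ and halve $w_f$, so at most four of them are accepted.

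By induction, $w_f<3$ forever, and the ruler and the models in $\mathcal M$ keep weights $O(1/R)$. For large $R$ and small $c$ we therefore always have
$$\sum_{j\in\mathcal M}w_j\le\tfrac1{16},\qquad1-p(b)\le(1+14\tau)\,p(\theta^*)\le2p(\theta^*). \tag{12}$$

**The decoy stays active.** Only boot and trim$_b$ lower $w_b$, and their ratios are at least $R^{-4}$. Both have $G_s\le1/8$ when $w_b\le1/R$. Hence $w_b\ge R^{-5}$ forever.

Let $\chi=p(\theta^*)/p(b)=.4/(\tau w_b)$. By (12), $p(\theta^*)\ge\chi/(1+2\chi)$. We consider three regions.

*High region: $\chi\ge7\tau$.* We claim that fire is accepted. Put $z=p(b)(.3R^9-1)$. We have $.9-x(p)\ge.4\,p(\theta^*)$ and $\sum_{j\in\mathcal M}p(j)\le\tau p(\theta^*)$. By (7), fire raises the forecast by at least
$$p(\theta^*)\,\frac{.4z-\tau}{1+z}$$
whenever this expression is positive. If $p(\theta^*)\ge1/2$, then $p(b)\ge\tau R^{-5}$, so $z\ge100\tau$. If $p(\theta^*)<1/2$, then $p(b)\ge1/3$, so $z\ge100$; also $p(\theta^*)\ge6\tau$. In both cases the forecast rises by at least $2\tau$, which proves the claim.

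*Middle region: $\tau/8\le\chi<7\tau$.* Before a boot, $.9-x\le1.6\chi$. The boot multiplies $\chi$ by $R^4$, so afterwards $.9-x\ge.2R^4\chi$ for small $c$. The forecast moves by at least $2\tau$, so boot is accepted.

*Low region: $\chi<\tau/8$.* Let $\mu_s=\max_\theta\lambda(\theta)[s]/\lambda(\theta_b)[s]$. By (12), both $1-p(b)$ and $1-p_s(b)$ are at most $2\mu_s\chi$. Hence $\|p_s-p\|_1\le4\mu_s\chi$. Boot has $\mu_s=R^4$, and every other signal not already ruled out has $\mu_s\le2$. So only boot can be accepted. If $\chi\le\tau R^{-4}/4$, then boot is rejected as well, and the belief is a trap.

**Reaching a trap.** From any high belief with $\chi\le7\tau R^4$, one fire gives $\chi\le24\tau R^{-5}$, which is a trap. From the middle region, one boot leads to such a high belief.

From the low region, the agent either never updates again or accepts a boot. In the second case $\chi$ lands in $(\tau/4,\tau R^4/8)$, and at most two specified signals then lead to a trap.

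Finally, $\chi\le.4R^5/\tau$ always. So a run of fires whose length is bounded, for the given $c$, takes any high belief to the middle or low region.

After every history, then, the conditional probability that the agent updates only finitely often is at least a positive constant. By Lévy's zero–one law, that event has probability 1. The final belief cannot be in the high or middle region, because fire or boot would eventually arrive and be accepted. It is therefore in the low region, where $1-p(b)\le2\chi\le\tau$. □
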